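# A Sharp, Size-Independent Locking Range for Delay-Advance Pulse-Coupled Oscillators with Different Periods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Real clocks have different periods, and their pulses arrive with delays. We determine how much of both can be tolerated by delay-advance pulse-coupled oscillators, uniformly over all connected undirected graphs and, more generally, over strongly connected graphs whose arcs lie on cycles of bounded length. For a common phase transition curve with a monotone advance branch, we give a necessary and sufficient condition for every such network to have a one-to-one locked solution of prescribed precision. The condition involves neither the number of nodes nor their degrees. Under an additional slope condition, this solution attracts an explicit set of initial states exponentially fast. For the standard piecewise-linear response with gain $c>1/2$, every connected undirected network started near synchrony locks if the spread of the periods plus the round-trip delay is less than $c-1/2$ times the longest period. The constant $c-1/2$ is best possible.

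## I. Introduction

Fireflies, pacemaker cells and wireless sensors keep a common rhythm by exchanging short pulses. Each unit is modeled as a phase oscillator that fires once per cycle, and a received pulse shifts its phase according to a *phase response curve* (PRC). In clock synchronization one usually takes a *delay-advance* PRC, which moves the phase toward the nearest firing.

Since the work of Mirollo and Strogatz [1], the theory of pulse-coupled oscillators (PCO) has dealt mostly with equal periods. Proskurnikov and Cao [2], extending [3], proved that delay-advance oscillators with equal periods and no delays synchronize on every rooted graph if they start within a half circle. Arbitrary initial phases have been treated on cycles, chains and trees [4]–[6]. Different periods are named in [2] as a harder open problem.

Results on nonidentical oscillators use all-to-all coupling [7], a global pacemaker [8], or a rule that adapts the frequencies [9]. Periodic firing patterns caused by unequal couplings are studied in [10]. In a large network the difficulty is that small mismatches accumulate. For instance, take $N$ Kuramoto oscillators on a path with coupling $K$. If the frequencies of its two halves differ by $\Delta\omega$, locking requires $\Delta\omega\le 4K/N$. Large Kuramoto lattices with random frequencies also fail to lock [11]. An asymmetric interaction can prevent this accumulation. That idea appears for chains in Kopell and Ermentrout [12] and, for pulse coupling, in Östborn [13], with lattice simulations in [14]. These are the closest predecessors of this paper. We know of no earlier sharp bound for general networks.

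In this paper we obtain such a bound. Let the periods lie in $[T_-,T_+]$, where $T_-<T_+$. Let the graph be strongly connected, with every arc on a cycle of at most $\ell$ arcs and total delay at most $\tau$. Undirected graphs correspond to $\ell=2$. Suppose that a pulse reduces the remaining fraction $y$ of the receiver's cycle to $\psi(y)$, where $\psi$ is nondecreasing. We prove that all these networks have a one-to-one locked solution, with neighbors agreeing to within $h<1/2$ cycles at each pulse, **if and only if**
$$
\frac{T_+-T_-+\tau}{T_+}\le\max_{0\le y\le h}\bigl(y-\ell\psi(y)\bigr).
$$
Under a slope condition on the PRC, we also prove convergence to this solution from an explicit set of initial states, again with bounds independent of the network size. The convergence is not global.

Section II fixes the notation and Section III describes the model. The theorems are proved in Section IV and applied to standard PRC maps in Section V. Section VI lists open questions.

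## II. Preliminaries and notation

Inequalities between vectors are componentwise, and $\mathbf 1=(1,\dots,1)$. The quantity $\operatorname{osc}s=\max_i s_i-\min_i s_i$ is a norm on $\mathbb R^N/\mathbb R\mathbf 1$.

Graphs are finite, directed and without loops, unless stated otherwise. We write $N_i$ for the set of nodes $j$ with an arc $j\to i$. A graph is *undirected* if the reverse of each arc is also an arc. It is *rooted* if all nodes can be reached from some node, and *strongly connected* if they can be reached from every node.

## III. The problem setup

### A. Mathematical model of the PCO network

Consider $N\ge2$ oscillators with phases $\theta_i\in[0,2\pi]$ and periods $T_i\in[T_-,T_+]$, where $T_->0$. When $\theta_j$ reaches $2\pi$, oscillator $j$ fires and is reset to $0$. Its pulse travels along each arc $j\to i$ and arrives after a delay $\tau_{ij}\ge0$. The phases obey
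$$
\dot\theta_i=2\pi/T_i\ \text{ between events},\qquad \theta_i(t+)=\Psi_i(\theta_i(t))\ \text{ at an arrival}.\tag{1}
$$
Here $\Psi_i(\theta)=\theta+c_i\Phi_i(\theta)$ is the *phase transition curve*, $\Phi_i$ is the PRC and $c_i$ is the gain. Simultaneous pulses act by composition. With equal periods and no delays, this is the model of [2].

Number the firings of each oscillator by consecutive integers. Between firings $k$ and $k+1$, its *clock reading* is $\varphi_i=k+\theta_i/2\pi$.

**Definition 1.** A solution is *locked* if it is periodic and each oscillator fires exactly once per period. For $0<h<1/2$, it is *$h$-cohesive* if the firings can be numbered so that the pulse of every firing number $k$ finds each of its receivers with $|\varphi_i-k|\le h$.

Cohesion means that neighbors agree on the time to within $h$ cycles whenever a pulse arrives, so no cycle is ever lost. It is the analogue of phase cohesiveness in Kuramoto networks [15].

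### B. Assumptions

The first assumption is the delay-advance condition of [2]. It is in force throughout.

**Assumption 1.** Each $\Psi_i$ is continuous except possibly at $\pi$, and fixes $0$ and $2\pi$. Moreover, $0<\Psi_i(\theta)<\theta$ on $(0,\pi)$ and $\theta<\Psi_i(\theta)<2\pi$ on $(\pi,2\pi)$.

The value $\Psi_i(\pi)\in(0,2\pi)$ is arbitrary. No pulse causes an immediate firing, and oscillator $i$ needs time at least $T_i/2$ to get from $0$ to $\pi$. Hence the initial phases and the finitely many pulses in transit determine a unique solution for all $t\ge0$.

We measure the phase in cycles from the nearest firing. For $0\le y<1/2$ put
$$
\psi_i(y)=1-\frac{\Psi_i(2\pi-2\pi y)}{2\pi},\qquad f_i(-y)=-\psi_i(y),\qquad f_i(y)=\frac{\Psi_i(2\pi y)}{2\pi}.\tag{2}
$$
Then $f_i$ is continuous and $0<f_i(x)/x<1$ for $x\ne0$. We call $\psi_i$ the *advance branch* and set $\bar\psi(y)=\max_i\max_{0\le x\le y}\psi_i(x)$.

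The second assumption is needed only for convergence.

**Assumption 2.** For the given $h<1/2$ there is $\kappa\in(0,1/2]$ such that all difference quotients of all $f_i$ on $[-h,h]$ lie in $[\kappa,1-\kappa]$.

**Definition 2.** Let $\ell\ge2$ be an integer and $\tau\ge0$. An *$(\ell,\tau)$-network* has a strongly connected graph in which every arc lies on a directed cycle with at most $\ell$ arcs and total delay at most $\tau$. Its *mismatch* is
$$
\rho=\frac{T_+-T_-+\tau}{T_+}.\tag{3}
$$

In particular, $(2,\tau)$-networks are the connected undirected networks with $\tau_{ij}+\tau_{ji}\le\tau$.

## IV. Main results

We first describe cohesive solutions by a map acting on rounds of firing (Subsection A). We then prove the locking criterion (Subsection B) and convergence (Subsection C).

The method is to truncate the response, so that no oscillator can lag far behind a pulse it has received. The truncated system has a locked solution by Brouwer's theorem. A local estimate then shows that this solution never reaches the truncation.

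### A. Basic properties of the solutions

Fix continuous functions $F_i:\mathbb R\to\mathbb R$ with $F_i(0)=0$ and $0<F_i(z)/z<1$ for $z\ne0$. A *round* is the following auxiliary process, in which everyone fires once. Oscillator $i$ holds a reference time $\sigma$, initially $s_i$, and fires at the instant $t_i$ when $t-\sigma$ reaches zero. A pulse replaces $z=t-\sigma$ by $F_i(z)$.

Let $r_1\le\dots\le r_d$ be the arrival times $t_j+\tau_{ij}$, $j\in N_i$. Omitting the index $i$, we have
$$
\sigma_0=s_i,\qquad z_q=r_q-\sigma_{q-1},\qquad \sigma_q=r_q-F_i(z_q).\tag{4}
$$
The point $\sigma_q$ lies between $\sigma_{q-1}$ and $r_q$, and $z_q\ge0$ implies $z_{q+1}\ge0$. Thus the pulses with $z_q<0$ come first. They decrease $\sigma$, and they are exactly the pulses arriving strictly before the firing. The remaining pulses do not decrease $\sigma$. The firing time and the reference time for the next round are therefore
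$$
t_i=\min_{0\le q\le d}\sigma_q,\qquad M_i(s)=\sigma_d+T_i.\tag{5}
$$
In terms of the total advance $A_i=s_i-t_i\ge0$ and the total delay $D_i=\sigma_d-t_i\ge0$,
$$
M_i(s)-s_i=T_i+D_i-A_i.\tag{6}
$$

The next two propositions are proved in the Appendices.

**Proposition 1.** *For every $s\in\mathbb R^N$, equations (4), (5) have a unique solution, and $\min_j s_j\le t_i\le s_i$. The quantities $t_i,r_q,\sigma_q,M_i$ are continuous in $s$, and they increase by $a$ when $s$ is replaced by $s+a\mathbf 1$. If all $F_i$ are nondecreasing and $1$-Lipschitz, these quantities are nondecreasing in $s$.*

Call an orbit $s(k+1)=M(s(k))$ *$h$-cohesive* if $|z_q|\le hT_i$ for every oscillator $i$, every pulse and every round.

**Proposition 2.** *Let $h<1/2$ and $F_i(z)=T_if_i(z/T_i)$ for $|z|\le hT_i$. Then the firing times of an $h$-cohesive orbit are those of an $h$-cohesive solution of (1). Conversely, each $h$-cohesive solution is given by such an orbit from some round on. Locked $h$-cohesive solutions of period $P$ correspond to $h$-cohesive orbits with $M(s)=s+P\mathbf 1$.*

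The cycle condition enters through one estimate.

**Lemma 1.** *Consider a round in an $(\ell,\tau)$-network. Suppose that $F_i(z_q)\ge-g$ for all pulses, where $g\ge0$, and let $b=\tau+(\ell-1)g$. Then, at every oscillator,*
$$
t_i-g\le r_q\le t_i+b,\qquad z_q\le b,\qquad D_i\le b.\tag{7}
$$

*Proof.* We have $t_i\le\sigma_q\le r_q+g$. In other words, $t_i\le t_j+\tau_{ij}+g$ on every arc $j\to i$. Fix such an arc and add these inequalities along the rest of its cycle, which leads from $i$ to $j$. This gives $t_j+\tau_{ij}\le t_i+b$. The last two bounds follow from $\sigma_{q-1}\ge t_i$ and $\sigma_d\le\max(t_i,r_d)$. ∎

### B. Locking criterion

**Theorem 1.** *Fix $\ell\ge2$, $\tau\ge0$ and $0<T_-\le T_+$.*

1. *Suppose that some $y\in(0,1/2)$ satisfies*
$$
\rho+\ell\bar\psi(y)\le y.\tag{8}
$$
*Then every $(\ell,\tau)$-network with periods in $[T_-,T_+]$ has a $y$-cohesive locked solution, whose period lies in $[T_-,T_++\tau]$. The curves $\Psi_i$ may be different and need not be monotone.*

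2. *Let all oscillators have the same curve $\Psi$, and let $T_-<T_+$ and $0<h<1/2$. Suppose that*
$$
\rho>R_\ell(h):=\max_{0\le y\le h}\bigl(y-\ell\psi(y)\bigr).\tag{9}
$$
*Then some $(\ell,\tau)$-network with periods in $\{T_-,T_+\}$ has no $h$-cohesive locked solution.*

*Consequently, let $T_-<T_+$ and let the common curve have a nondecreasing advance branch. Then every $(\ell,\tau)$-network with periods in $[T_-,T_+]$ has an $h$-cohesive locked solution if and only if $\rho\le R_\ell(h)$.*

**Remark 1.** The range does not depend on the delay branch of the PRC. It can be read as a balance. A pulse received $y$ cycles before firing advances the receiver by $y-\psi(y)$ and leaves it $\psi(y)$ behind. This advance must cover the mismatch. It must also cover the delay caused by the receiver's own followers, which can lag by $(\ell-1)\psi(y)$.

For $y$ as in (8), the *truncated responses* are $F_i(z)=T_if_i(z/T_i)$ on $|z|\le yT_i$, continued by constants on both sides. They satisfy $F_i\ge-g$ with $g=T_+\bar\psi(y)$. Hence (7) holds in every round, whatever $s$ is.

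**Lemma 2.** *Let (8) hold for an $(\ell,\tau)$-network with the truncated responses. If two consecutive rounds satisfy $t(k)\ge t(k-1)+T_-\mathbf 1$, then every pulse received by $i$ in round $k$ satisfies*
$$
|z_q|\le yT_+-(T_+-T_i)\le yT_i.\tag{10}
$$

*Proof.* By (5) and (7),
$$
s_i(k)\le t_i(k-1)+b+T_i\le t_i(k)+b+T_i-T_-.
$$
If $z_q<0$, then $\sigma_{q-1}\le s_i(k)$ and $r_q\ge t_i(k)-g$. Hence $|z_q|\le g+b+T_i-T_-$. If $z_q\ge0$, the same bound holds because $z_q\le b$. Finally,
$$
g+b+T_i-T_-=T_+\bigl(\rho+\ell\bar\psi(y)\bigr)-(T_+-T_i),
$$
so (8) gives (10). ∎

*Proof of Theorem 1, statement 1.* Use the truncated responses. Strong connectivity and (7) give $\operatorname{osc}t\le(N-1)(\tau+g)$ for every $s$. Since $M_i=t_i+D_i+T_i$, the quantity $\operatorname{osc}M(s)$ is bounded. Thus $M$ induces a continuous map of $\mathbb R^N/\mathbb R\mathbf 1$ into a closed ball. By Brouwer's theorem, $M(s)=s+P\mathbf 1$ for some $s$ and $P$.

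All reference times in a round lie in $[\min_j s_j,\max_j s_j+\tau]$. Therefore $T_-\le P\le T_++\tau$. Lemma 2 now applies to the orbit $s+kP\mathbf 1$ and shows that it is $y$-cohesive. Proposition 2 gives the required solution. ∎

*Proof of Theorem 1, statement 2.* Rescale time so that $T_+=1$, and write $R=R_\ell(h)$. Choose $\varepsilon>0$ with
$$
\varepsilon<\min(h,1-T_-),\qquad 3\varepsilon\le\rho-R.
$$
Let $\mu>0$ be the minimum of $|z-f(z)|$ over $\varepsilon\le|z|\le h$. Take an integer $m>(\tau+\ell h)/\mu$ and put $n=\ell\lceil\ell/\varepsilon\rceil$.

The network has two parts.

- A *hub* $o$ of period $1$ is joined to $m$ *fast leaves* of period $T_-$ by two-way links without delay.
- A complete $m$-ary *tree* of depth $n$ consists of oscillators of period $1$. Each of them sends pulses to its children and to its ancestor $\ell-1$ levels up, if the tree contains one. These arcs have delay $\tau/\ell$.

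Join the hub to the top node of the tree by a two-way link without delay, and regard it as that node's parent. The result is an $(\ell,\tau)$-network. Suppose that it has an $h$-cohesive locked solution of period $P$. Consider one of its rounds. By (6), $P=T_i+D_i-A_i$ for all $i$.

*Step 1: among any $m$ pulses received by a node of period $1$, one has $|z_q|<\varepsilon$.* If $A_i>0$, then $r_1<t_i$, and so $A_i<|z_1|\le h$. Lemma 1 with $g=h$ gives $D_i\le\tau+(\ell-1)h$. Hence
$$
\sum_q|z_q-f(z_q)|=A_i+D_i\le\tau+\ell h<m\mu,
$$
which proves the claim.

*Step 2: $P<T_-+\varepsilon<1$.* Choose a fast leaf $u$ whose pulse reaches the hub with $|z_q|<\varepsilon$. Then $t_o\le\sigma_{q-1}=t_u-z_q<t_u+\varepsilon$. The only pulse that $u$ receives arrives at time $t_o$. Thus $D_u<\varepsilon$, and $P\le T_-+D_u<T_-+\varepsilon$.

*Step 3: each tree node is advanced by its parent and by no other node.* Let $v$ be a tree node. Among $v$ and its descendants, take any node that fires first. Since $P<1$, its total advance is positive. It therefore receives a pulse fired strictly earlier, which must come from outside this subtree. The only arc entering the subtree leads from the parent of $v$ to $v$. Hence $v$ fires before all its descendants, and the claim follows.

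Let the parent's pulse reach $v$ with $z=-y_v$, where $0<y_v\le h$. Then $v$ fires $a_v=\psi(y_v)\in(0,1/2)$ after this arrival, and $A_v=y_v-a_v$.

*Step 4: the lags $a_v$ grow toward the top.* Let $v$ be at least $\ell-1$ levels above the bottom. By Step 1, there is a downward path $v,v_1,\dots,v_{\ell-1}$ such that the pulse of $v_{\ell-1}$ reaches $v$ with $0\le z_q<\varepsilon$. Its arrival time is $r_q=t_v+\tau+\sum_p a_{v_p}$. Since $\sigma_d\ge\sigma_q>r_q-\varepsilon$, we obtain
$$
D_v>\tau-\varepsilon+\sum_{p=1}^{\ell-1}a_{v_p}.
$$
By the definition of $R$, we have $y_v-\ell a_v\le R$. Together with Step 2, this gives
$$
R+(\ell-1)a_v\ \ge\ A_v=1-P+D_v\ >\ \rho-2\varepsilon+\sum_{p=1}^{\ell-1}a_{v_p}.\tag{11}
$$
It follows that $a_v>\min_p a_{v_p}+\varepsilon/\ell$.

Start at the top of the tree and repeatedly pass to the descendant attaining this minimum. Each step goes down at most $\ell-1$ levels, so $\lceil\ell/\varepsilon\rceil$ steps are possible. The lag of the top node then exceeds $1$, which is a contradiction. This proves statement 2.

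For the last assertion, note that $\bar\psi=\psi$ when $\psi$ is nondecreasing. If $0<\rho\le R_\ell(h)$, a maximizer $y$ in (9) is positive and satisfies (8). ∎

### C. Convergence to the locked solution

Consider a solution that starts at $t=0$ with no pulses in transit. Without coupling, its first firings would occur at the times $s_i(0)=T_i(1-\theta_i(0)/2\pi)$. We call $\eta=\operatorname{osc}s(0)$ its *initial spread*.

**Theorem 2.** *Let Assumption 2 hold and let the graph be rooted.*

1. *Up to a time shift, there is at most one $h$-cohesive locked solution. It exists whenever some $h$-cohesive solution exists. The firing times of every $h$-cohesive solution converge exponentially to those of one of its time shifts.*

2. *In an $(\ell,\tau)$-network, suppose that $y>0$ satisfies (8) and $y+\eta/T_+\le h$. Then every solution with initial spread $\eta$ is $h$-cohesive, and hence converges.*

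3. *On an arbitrary rooted graph, the same conclusion holds if*
$$
\eta+C\bigl(T_+-T_-+\max\tau_{ij}\bigr)\le hT_-,
$$
*where $C$ depends only on $N$ and $\kappa$.*

Define the *extended responses* by $F_i(z)=T_if_i(z/T_i)$ on $|z|\le hT_i$, continued with slope $1/2$. All their difference quotients lie in $[\kappa,1-\kappa]$. The map $M$ is then monotone and commutes with translations, a class of maps studied in [16]. The next lemma applies the consensus argument of [2], [17] to the difference of two orbits.

**Lemma 3.** *For the extended responses on a rooted graph, $M$ does not increase $\operatorname{osc}(s'-s)$, and*
$$
\operatorname{osc}\bigl(M^N(s')-M^N(s)\bigr)\le(1-\beta)\operatorname{osc}(s'-s),\qquad\beta=\tfrac12\kappa^{2N^2}.\tag{12}
$$

*Proof.* By Proposition 1, every component of $M(s')-M(s)$ lies between the least and the greatest component of $s'-s$. This proves the first claim.

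Now let $s'\ge s$, and denote by $\delta$ the difference between corresponding quantities of the two rounds. All these differences are nonnegative. By (4),
$$
\delta\sigma_q=\alpha_q\,\delta\sigma_{q-1}+(1-\alpha_q)\,\delta r_q,\qquad\alpha_q\in[\kappa,1-\kappa].
$$
Thus $\delta\sigma_q\ge\kappa^N\delta s_i$ for every $q$, and (5) gives $\delta t_i\ge\kappa^N\delta s_i$. Sorting does not change a sum, so $\sum_q\delta r_q=\sum_{j\in N_i}\delta t_j$. Therefore
$$
\delta M_i\ge\kappa^N\Bigl(\delta s_i+\sum_q\delta r_q\Bigr)\ge\kappa^{2N}\Bigl(\delta s_i+\sum_{j\in N_i}\delta s_j\Bigr).\tag{13}
$$

For general $s,s'$, put $w=\operatorname{osc}(s'-s)$. After a translation, and an exchange of $s$ and $s'$ if necessary, we have $0\le\delta s\le w\mathbf 1$ and $\delta s_i\ge w/2$ at a root $i$. Apply (13) along paths from this root. After $N$ rounds, all the differences lie in $[\beta w,w]$. ∎

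*Proof of Theorem 2.* *Statement 1.* Use the extended responses. By (12), $M$ has a unique fixed point in $\mathbb R^N/\mathbb R\mathbf 1$, say $M(s^*)=s^*+P\mathbf 1$. For any orbit, consider the smallest interval containing the components of $s(k)-s^*-kP\mathbf 1$. These intervals are nested, and their lengths decay exponentially. Hence this vector tends exponentially to a multiple of $\mathbf 1$. By Proposition 1, the differences of the firing times do the same.

If the orbit is $h$-cohesive, then so is the orbit of $s^*$, by continuity. Statement 1 now follows from Proposition 2.

*Statement 2.* First use the responses truncated at $y$. They are nondecreasing and $1$-Lipschitz. Let $s^0(k)$ be the orbit with $s^0(0)=0$. Since $s^0(1)\ge T_-\mathbf 1$, Proposition 1 gives by induction
$$
s^0(k)\ge s^0(k-1)+T_-\mathbf 1,\qquad t^0(k)\ge t^0(k-1)+T_-\mathbf 1.
$$
By Lemma 2, inequality (10) holds in all rounds $k\ge1$. It also holds in round $0$, where everyone fires at time $0$ and $0\le z_q\le\tau$. This orbit never goes beyond the truncation, so it is also an orbit for the extended responses.

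Now use the extended responses, and shift time so that $0\le s(0)\le\eta\mathbf 1$. By Proposition 1, each $r_q$ and $\sigma_q$ along the orbit of $s(0)$ exceeds its counterpart along $s^0$ by an amount in $[0,\eta]$. Thus each $z_q$ changes by at most $\eta$, and
$$
|z_q|\le\eta+yT_+-(T_+-T_i)\le hT_+-(T_+-T_i)\le hT_i.
$$
By Proposition 2, the solution is $h$-cohesive.

*Statement 3.* Use the extended responses and put $\Delta=T_+-T_-+\max\tau_{ij}$. Then $\operatorname{osc}M(0)\le\Delta$. Summing the bounds of Lemma 3 for the differences $M^{k+1}(0)-M^k(0)$ gives $\operatorname{osc}M^k(0)\le N\Delta/\beta$. Hence $\operatorname{osc}s(k)\le\eta+N\Delta/\beta$. In every round, $|z_q|\le\operatorname{osc}s(k)+\max\tau_{ij}$. One can therefore take $C=1+N/\beta$. ∎

## V. Examples

### A. The piecewise-linear PRC

The standard choice in clock synchronization [2]–[4] is
$$
\Phi(\theta)=-\theta\ \text{ on }[0,\pi),\qquad\Phi(\theta)=2\pi-\theta\ \text{ on }(\pi,2\pi].\tag{14}
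$$
We take $\Phi(\pi)$ to be either $\pi$ or $-\pi$. Here $f_i(x)=(1-c_i)x$, so Assumption 2 holds for every $h<1/2$ when $0<c_i<1$. For a common gain $c$,
$$
R_\ell(h)=h\max\{0,\ 1-\ell(1-c)\}.
$$

**Corollary 1.** *Consider connected undirected networks with the PRC (14) and round-trip delays at most $\tau$.*

1. *Let all gains lie in $[c,1)$, where $c>1/2$. If*
$$
\frac{\eta}{T_+}+\frac{\rho}{2c-1}<\frac12,
$$
*then every solution with initial spread $\eta$ converges exponentially to a locked solution. If $\tau=0$, neighbors in the locked solution fire within $(1-c)(T_+-T_-)/(2c-1)$ of each other.*

2. *Let all gains equal $c\in(0,1)$, and let $T_-<T_+$ and $\rho>c-1/2$. For every $h<1/2$, some network on a tree has no $h$-cohesive solution. If $\tau=0$, some network on a tree has no locked solution at all, cohesive or not.*

For $\rho=0$, statement 1 requires the initial spread to be less than half a period, as in [2].

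*Proof.* Take $y$ slightly larger than $\rho/(2c-1)$, so that $h=y+\eta/T_+<1/2$. Then (8) holds and Theorem 2 applies. By uniqueness, the limit is the $y$-cohesive solution of Theorem 1. For $\tau=0$, inequality (7) bounds the difference between neighbors' firing times by $(1-c)yT_+$. Letting $y$ decrease to $\rho/(2c-1)$ proves statement 1.

The first claim of statement 2 follows from Theorem 1(2) and Theorem 2(1), because the graph constructed for $\ell=2$ is an undirected tree.

For the last claim, use the same construction with $T_+=1$, $h=1/2$ and $R=\max(0,c-1/2)$. Choose $m>1/(2c\varepsilon)$ so large that $(1-c)^m<\varepsilon$. Suppose that there is a locked solution of period $P$. Describe each received pulse by the receiver's signed phase $z\in[-T_i/2,T_i/2]$, with the sign at $\theta=\pi$ given by the branch used. Then $P=T_i+c\sum z$, where the sum is over one period.

All fast leaves therefore have the same value $z$. If $z>0$, they fire simultaneously, a time $z\le T_-/2$ before the hub. Their $m$ pulses leave the hub with a signed phase of modulus less than $\varepsilon/2$. If this phase were nonnegative, the next firing of the hub would be at least $(1-\varepsilon)/2>T_-/2$ away. So it is negative, and $z<\varepsilon/2$. In all cases $P<T_-+\varepsilon<1$, as in Step 2.

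Step 3 now follows by induction from the bottom of the tree. Suppose that each child of $v$ is advanced by $v$. Then the children fire less than $1/2$ after $v$, so their pulses find $v$ below $\pi$ and delay it. Since $P<1$, node $v$ must be advanced by its parent.

The total delay of $v$ is less than $1/2$. Since $mc\varepsilon>1/2$, the pulse of some child has $z<\varepsilon$. Thus (11) holds with $y_v\le1/2$, and Step 4 gives the same contradiction. ∎

For example, the gain $c=0.9$ tolerates any mismatch below $40\%$ on every connected undirected graph.

On directed graphs, the range $R_\ell(h)$ is positive exactly when $c>1-1/\ell$. Hence, for any $c\in(0,1)$ and $h<1/2$, any two distinct periods can be arranged on a strongly connected graph that has no $h$-cohesive solution. Strong connectivity alone does not give a size-independent range.

### B. The sinusoidal PRC

Let $\Phi(\theta)=-\sin\theta$ and $0<c<1$. Then $y-2\psi(y)=(c/\pi)\sin2\pi y-y$. For $c\le1/2$, the range on undirected graphs is zero. For $c>1/2$, the maximum is attained at the point $y_*<1/6$ with $\cos2\pi y_*=1/(2c)$. Thus, for every $h\in[y_*,1/2)$,
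$$
R_2(h)=\frac1{2\pi}\Bigl(\sqrt{4c^2-1}-\arccos\frac1{2c}\Bigr).
$$
Assumption 2 holds for every $h<1/4$. Throughout this range of mismatches, Theorem 2 therefore gives convergence from every initial spread $\eta<(1/4-y_*)T_+$.

### C. Infinite lattices

For a common curve $\Psi$ and $\ell=2$, Theorem 1(1) extends to infinite connected undirected graphs with finite degrees. Exhaust the graph by finite connected induced subgraphs, and normalize their locked solutions so that a fixed node fires at time $0$. The periods $P$, the advances $A_i$ and the differences $t_i-t_j$ between neighbors are uniformly bounded. A diagonal subsequence therefore converges at every node. Equations (4), (5) and the bound (10) pass to the limit, and the construction in Appendix B applies node by node.

Thus, under (8), the lattice $\mathbb Z^d$ has a locked solution in every dimension and for every assignment of periods in $[T_-,T_+]$. This contrasts with Kuramoto lattices [11].

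## VI. Conclusions and future works

For delay-advance oscillators with a common curve and a monotone advance branch, we have found the exact mismatch that all $(\ell,\tau)$-networks tolerate at a given precision. Under a slope condition, solutions with a small enough initial spread never lose a cycle and converge to the locked solution.

The bound is sharp in the worst case over networks. Our extremal networks have large degrees, and a particular graph may tolerate more. We have not treated arbitrary initial phases, periods that vary in time, or the stability of the locked solutions when Assumption 2 fails.

## Appendix A. Proof of Proposition 1

For an arbitrary vector $r$ of arrival times, indexed by $N_i$, let $H_i(s_i,r)=\min_q\sigma_q$ be computed from (4) after sorting $r$. The equations of a round are
$$
t_i=H_i\bigl(s_i,(t_j+\tau_{ij})_{j\in N_i}\bigr).
$$
The function $H_i$ is continuous. It is also *causal*: its value $t_i$ does not change if arrivals in $[t_i,\infty)$ are moved within $[t_i,\infty)$. Indeed, the earlier arrivals bring $\sigma$ to $t_i$, and all the others then have $z_q\ge0$.

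To obtain a solution, run the round forward in time. A pulse never changes the sign of $t-\sigma$. Hence each oscillator fires exactly once, no later than $s_i$, and the first firing occurs at $\min_j s_j$.

Suppose that $t\ne t'$ are two solutions. Among the indices with $t_i\ne t_i'$, take one with the least $\min(t_i,t_i')$, say $t_i<t_i'$. The arrivals at $i$ before time $t_i$ are the same in both solutions. Causality gives $t_i'=t_i$, a contradiction. Thus the solution is unique. The map $s\mapsto t$ is locally bounded and has a closed graph, so it is continuous. The equations are invariant under a common shift of all times.

Now let all $F_i$ be nondecreasing and $1$-Lipschitz. Then $r-F_i(r-\sigma)$ is nondecreasing in both variables. Sorting preserves componentwise inequalities, so $H_i$ is nondecreasing.

Let $s\le s'$, and suppose that $t_i'<t_i$ for some $i$. Choose such an $i$ with the least $t_i'$, and let $r,r'$ be its two arrival vectors. If $r_j'<t_i'$, then $t_j'<t_i'$, and hence $r_j\le r_j'$. So $\max(r,r')$ differs from $r'$ only in arrivals at or after $t_i'$. By causality and monotonicity,
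$$
t_i'=H_i\bigl(s_i',\max(r,r')\bigr)\ge H_i(s_i,r)=t_i,
$$
a contradiction. Thus $t\le t'$, and the claims for $r_q$, $\sigma_q$ and $M_i$ follow from (4), (5). ∎

## Appendix B. Proof of Proposition 2

Consider an $h$-cohesive orbit. The last event at oscillator $i$ in round $k$, whether a firing or an arrival, occurs no later than $\sigma_d+hT_i$. Its first event in round $k+1$ occurs no earlier than
$$
s_i(k+1)-hT_i=\sigma_d+(1-h)T_i.
$$
Since $h<1/2$, the rounds do not overlap at any oscillator.

During round $k$, put $\varphi_i(t)=k+(t-\sigma)/T_i$, where $\sigma$ is the current reference time. Between two rounds, the formulas for $k$ and $k+1$ agree. This function grows at rate $1/T_i$, jumps according to (1) at every arrival, and reaches $k$ at time $t_i(k)$. It therefore defines an $h$-cohesive solution. Before round $0$ it describes the free run toward a firing at $s_i(0)$. If $M(s)=s+P\mathbf 1$, the orbit extends to all $k\in\mathbb Z$ and the solution is locked.

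Conversely, consider an $h$-cohesive solution after the pulses initially in transit have arrived. Every oscillator fires infinitely often. Otherwise its reading would be bounded, so it would receive only finitely many pulses, and it would then fire by free running.

Jumps occur only within $h$ of an integer and move the reading toward that integer. Hence $\varphi_i$ passes each large half-integer exactly once. For large $k$, the pulses received between the passages through $k-1/2$ and $k+1/2$ are exactly those numbered $k$. Let $s_i(k)$ be the time of the first of these passages plus $T_i/2$. Then (1) and (2) become (4) and (5), with $|z_q|\le hT_i$ and $s(k+1)=M(s(k))$. If the solution is locked with period $P$, then $s(k+1)=s(k)+P\mathbf 1$. ∎
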